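\documentclass{amsproc}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rmax}{\R_{\max}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Ker}{\mathfrak{B}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\WF}{\mathrm{WF}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\sat}{\operatorname{Sat}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{pty}[theorem]{Property}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Uniqueness in the Countable Assignment Problem]{Uniqueness in the Countable Assignment Problem:\\ the Limits of Dual Certificates}
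\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 90B80; Secondary 03E15, 05C63, 15A80}

\begin{abstract}
A finite assignment problem has a unique solution exactly when its matrix is strongly regular, a property certified by a pair of dual vectors. Akian, Gaubert and Kolokoltsov extended this theorem of Butkovi\v{c} and Hevery to tight kernels, with entries in $\R\cup\{-\infty\}$, over a countable metric space with finite balls. Their necessary and their sufficient conditions do not match. We show that on $\Z^k$, $k\geq2$, no Borel space of dual vectors and no Borel condition on the potentials can characterise the existence of a strong (strictly optimal) solution. Indeed this property is not analytic, even among kernels of finite range for which the weights of all admissible assignments converge absolutely. We then find two exact thresholds. Having a locally bounded strong local solution is a Borel property if and only if the state space contains no subdivided binary tree with bounded steps, and the same condition decides whether this solution is given by a Borel function of the kernel. On $\Z^k$, $k\geq1$, among kernels with zero diagonal whose potential is bounded by a given function $\omega$, the strict optimality of the identity is Borel if $\omega$ is summable, and complete coanalytic otherwise.
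\end{abstract}
\maketitle

\section{Introduction}

Suppose that a permutation $F$ of a finite set $X$ is the only maximiser of the sum $\sum_x b_{xF(x)}$, where $(b_{xy})$ is a real matrix. This fact has a short proof: there are vectors $f$ and $g$ such that
\begin{equation}\label{cert}
b_{xy}\leq g_x+f_y\quad\text{for all }x,y,\quad\text{with equality if and only if }y=F(x).
\end{equation}
In max-plus algebra, the existence of such $F,f,g$ is equivalent to the \emph{strong regularity} of the matrix, that is, to the unique solvability of some max-plus linear system with this matrix. The equivalence of strong regularity with the uniqueness of the optimal assignment is due to Butkovi\v{c} and Hevery~\cite{BH}.

Akian, Gaubert and Kolokoltsov~\cite{AGK} studied the same question for a countable metric space $X$. Here $f$ and $g$ must be taken in a prescribed space of functions, such as $\ell_1$. They proved that strong regularity in a suitable space yields a strictly optimal assignment, called a strong solution. They proved the converse under the extra assumption that a certain longest path function, the potential, belongs to the same space, and they pointed out the resulting gap~\cite[Remark~3.6]{AGK}. One may hope that a better space, or a finer condition on the potential, would give a dual description of all the kernels having a strong solution.

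We show that in general there is no such description. Every variant of~\eqref{cert} asserts the existence of countably many real numbers which satisfy, together with $b$, a Borel condition. It therefore defines an analytic set of kernels. In Theorem~\ref{th1} we construct kernels of finite range on $\Z^2$, with some entries equal to $-\infty$, for which the identity is optimal, the potentials are bounded, and the weights of all admissible assignments converge absolutely. Within this family, uniqueness of the optimum is complete coanalytic, and so is not analytic. Since all the series converge, the conclusion does not depend on the way infinite sums are compared.

We then determine when this obstruction occurs. Theorem~\ref{th2} treats local solutions on every state space allowed in~\cite{AGK}: certificates exist if and only if $X$ contains no subdivided binary tree with bounded steps. The same condition is necessary and sufficient for the solution to be given by a Borel function of the kernel. Theorem~\ref{th3} shows that on $\Z^k$ the summability of the potential, assumed in~\cite{AGK}, is the weakest possible assumption on its size: \emph{every} nonsummable upper bound leaves room for a complete coanalytic problem.

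The lower bounds use the classical coding of well-founded trees. For the upper bound, we combine Halin's theory of ends~\cite{Hal} with a pruning procedure which stops after finitely many rounds. The reason why it stops is borrowed from the analysis of B\"uchi automata by Kupferman and Vardi~\cite{KV}.

Section~\ref{sec-prelim} contains the definitions and the results that we quote. The theorems are stated in Section~\ref{sec-main} and proved in Sections~\ref{sec-frames} and~\ref{sec-pruning}.

We end with some related work. In mass transportation with infinite costs, the existence of potentials is characterised by path boundedness, by a result of Artstein-Avidan, Sadovsky and Wyczesany~\cite{ASW}. It is related to a robust form of optimality by Beiglb\"ock, Goldstern, Maresch and Schachermayer~\cite{BGMS}. Results of this type say when a dual solution exists. Our question is the opposite one, whether any dual object captures the original notion of optimality. Trees have been encoded in matching problems for graphs with vertices of infinite degree, see~\cite{AMS,FJLM}, and in the Hamiltonian path problem for locally finite graphs by Harel~\cite{Har}. In a locally finite graph, the existence and the uniqueness of a perfect matching are Borel properties, by compactness. The complexity found here is thus created by the weights. For the structure of graphs which exclude an infinite tree, see Seymour and Thomas~\cite{ST}.

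\section{Setting and preliminary results}\label{sec-prelim}

We use the framework of~\cite{AGK}. Throughout, $(X,d)$ is a countably infinite metric space whose balls are finite, $\KK$ is the set of its finite subsets, directed by inclusion, and $B_n$ is the ball of radius $n$ about a base point. The distance on $\Z^k$ comes from a norm. We put $\rmax=\R\cup\{-\infty\}$ and $a_+=\max(a,0)$, and we write $\mu(A)=\sum_{x\in A}\mu_x$ for a nonnegative function $\mu$.

A \emph{kernel} is an element $b$ of $\rmax^{X\times X}$. We denote by $\Ker$ the set of kernels which satisfy the two standing assumptions of~\cite{AGK}:
\begin{itemize}
\item[(ZC)] each row and each column of $b$ has a finite entry;
\item[(TC)] $\sup\{b_{xy}\mid d(x,y)\geq n\}\to-\infty$ as $n\to\infty$.
\end{itemize}
A kernel has \emph{range} $M$ if $b_{xy}=-\infty$ whenever $d(x,y)>M$.

The identity of $X$ is denoted by $I$. For an integer $M\geq1$, let $\PP_M$ be the set of bijections $G$ of $X$ such that $d(x,G(x))\leq M$ for all $x$. It is compact for pointwise convergence. The elements of the group $\PP=\bigcup_M\PP_M$ are called \emph{locally bounded}. A bijection $G$ is \emph{admissible} for $b$ if all the $b_{xG(x)}$ are finite.

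\begin{definition}
An admissible bijection $F$ is a \emph{solution} for $b$ if
\begin{equation}\label{sol}
\liminf_{K\in\KK}\sum_{x\in K}(b_{xF(x)}-b_{xG(x)})\geq0
\end{equation}
for all bijections $G\neq F$, and a \emph{strong solution} if all these inequalities are strict. We add the word \emph{local} when only the $G$ with $\sup_xd(F(x),G(x))<\infty$ are considered. We add the word \emph{restricted} when the lower limit is taken along the sequence $(B_n)$.
\end{definition}

If $G$ is not admissible, the left side of~\eqref{sol} is $+\infty$, so such $G$ can be ignored. The \emph{weight} of an admissible bijection $G$ is
\[
w(G)=\limsup_{K\in\KK}\sum_{x\in K}b_{xG(x)}.
\]
The following is immediate from the definitions.

\begin{pty}\label{weight}
If $\sum_x(b_{xG(x)})_+=\infty$, then $w(G)=+\infty$. Otherwise $w(G)=\sum_xb_{xG(x)}\in\rmax$, and the terms may be grouped in any way. If $b$ has zero diagonal, then $I$ is a strong (local) solution if and only if $w(G)<0$ for all admissible (locally bounded) $G\neq I$.
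\end{pty}

For a kernel with zero diagonal, let $b^+_{xy}$ be the supremum of $b_{x_0x_1}+\dots+b_{x_{n-1}x_n}$ over all $n\geq1$ and all sequences with $x_0=x$, $x_n=y$. The \emph{potential} and the \emph{inverse potential} are the nonnegative functions
\[
\bar\phi_x=\sup_yb^+_{xy},\qquad\bar\psi_y=\sup_xb^+_{xy}.
\]

Let $\ell_1$ be the space of summable functions on $X$, and $\ell_0$ the space of functions with a finite limit at infinity. Let $\ell_{0,1}$ consist of the $f\in\ell_0$ such that $\sup_{G\in\PP_M}\sum_x|f_{G(x)}-f_x|<\infty$ for all $M$. If $\ell_*$ is one of these spaces, $b$ is \emph{$\ell_*$-strongly regular} when there are $f,g\in\ell_*$ with the following two properties: $f$ is the only solution in $\ell_*$ of the system $\sup_y(b_{xy}-f_y)=g_x$, and $g$ is the only solution in $\ell_*$ of the system $\sup_x(b_{xy}-g_x)=f_y$. We shall need the following parts of the results of~\cite{AGK}.

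\begin{theorem}[{\cite[Theorems 3.1, 3.4 and 3.5]{AGK}}]\label{agk}
Let $b\in\Ker$.

{\rm(a)} The kernel $b$ is $\ell_*$-strongly regular if and only if~\eqref{cert} holds for some $F\in\PP$ and $f,g\in\ell_*$.

{\rm(b)} If $b$ is $\ell_{0,1}$-strongly regular, it has a strong local solution $F\in\PP$, which is a strong solution if $b$ is $\ell_1$-strongly regular. If moreover $b$ has zero diagonal and $F=I$, then
\begin{equation}\label{nec}
\limsup_{x,y\to\infty}b^+_{xy}\leq0,\qquad\text{and $\bar\phi$, $\bar\psi$ are bounded.}
\end{equation}

{\rm(c)} If $b$ has zero diagonal, $I$ is a strong local solution and $\bar\phi\in\ell_1$, then $b$ is $\ell_1$-strongly regular.
\end{theorem}

We give $\rmax^{X\times X}$ the product topology. It is a Polish space, in which $\Ker$ is Borel.

\begin{definition}
A set $\mathcal A$ of kernels \emph{has certificates} if there are a Polish space $W$ and a Borel set $\mathcal R\subset\rmax^{X\times X}\times W$ such that $b\in\mathcal A$ if and only if $(b,z)\in\mathcal R$ for some $z\in W$. In other words, $\mathcal A$ is \emph{analytic}.
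\end{definition}

\begin{remark}\label{analytic}
By Theorem~\ref{agk}(a), $\ell_*$-strong regularity has the certificates $z=(F,f,g)$. One still gets an analytic set on replacing $\ell_*$ in~\eqref{cert} by any Borel set of functions, on adding Borel conditions on $b^+$ and the potentials, or on using sequences of approximate dual solutions. On the other hand, the relation ``$F$ is a strong (local) solution for $b$'' is \emph{coanalytic}, meaning that its complement is analytic, because its failure is witnessed by a bijection $G$.
\end{remark}

A \emph{tree on $\N$} is a set of finite sequences of natural numbers which is closed under taking prefixes. These trees form a compact metrisable space $\Tr$. Let $\WF$ be the set of \emph{well-founded} trees, those with no infinite branch. We use the following facts, all of which are in~\cite{Ke}.
\begin{itemize}
\item[(D1)] A set which is analytic and coanalytic is Borel (Souslin).
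\item[(D2)] An injective Borel map defined on a Borel set has a Borel image and a Borel inverse (Lusin--Souslin).
\item[(D3)] A Borel set with $\sigma$-compact sections has a Borel projection (Arsenin--Kunugui).
\item[(D4)] The set $\WF$ is complete coanalytic, and so is not analytic. A coanalytic set of which $\WF$ is a continuous preimage is also complete coanalytic.
\item[(D5)] No Borel subset of $\Tr\setminus\WF$ contains all the trees with exactly one infinite branch (Becker).
\end{itemize}
The reason for (D5) is that every Borel subset of $\N^\N$ is the injective projection of a closed subset of $\N^\N\times\N^\N$. It would thus be a continuous preimage of the set in question, and the Borel hierarchy would collapse.

We finally introduce the relevant property of the state space. A \emph{ray} in a graph is a one-way infinite path with distinct vertices, and a \emph{string} is a two-way infinite one. In an oriented graph, paths follow the orientation, and a ray either leaves or enters its endpoint. A \emph{circuit} is a closed path of positive length, possibly with repeated vertices.

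\begin{definition}
Let $\Gamma_M$ be the graph on $X$ in which $x$ and $y$ are adjacent when $0<d(x,y)\leq M$. We call $X$ \emph{branching} if some $\Gamma_M$ contains a subdivision of the infinite binary tree, and \emph{thin} otherwise.
\end{definition}

\begin{ex}
Suppose that $\#B_n-\#B_{n-1}$ is bounded, as is assumed in the results of~\cite{AGK} on $\ell_0$. A ray of $\Gamma_M$ starting in $B_n$ meets $B_{n+M}\setminus B_n$, a set of bounded size. So $\Gamma_M$, unlike the binary tree, has no infinite family of disjoint rays, and $X$ is thin. This applies to $\N$ and $\Z$.
\end{ex}

\begin{ex}\label{quadrant}
The grid $\N^2$ contains a subdivided binary tree rooted at the origin, so $\Z^k$ is branching for $k\geq2$. Indeed, choose on each antidiagonal $i+j=n$ a point, with abscissa $i_n$. Join each point $(i,j)$ of this antidiagonal to $(i,j+1)$ if $i\leq i_n$, and to $(i+1,j)$ if $i\geq i_n$. This gives a tree in which exactly one strand splits at each step. If we always split a strand which has waited longest, then every strand eventually splits.
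\end{ex}

\section{Main results}\label{sec-main}

\begin{theorem}\label{th1}
Let $X$ be branching. There are an integer $M$ and a continuous map $T\mapsto b^T$ from $\Tr$ to $\Ker$ with the following properties.

{\rm(i)} Each $b^T$ has zero diagonal and range $M$, and $\sum_x|b^T_{xG(x)}|\leq2$ for every admissible bijection $G$.

{\rm(ii)} The identity is a solution for $b^T$, and both potentials take values in $[0,1]$.

{\rm(iii)} If $T$ is well-founded, the identity is a strong solution for $b^T$. Otherwise $b^T$ has no strong solution.
\end{theorem}

By (i), the words ``local'' and ``restricted'' make no difference for these kernels. A strong solution is simply a unique maximiser of the weight.

\begin{corollary}\label{cor}
Let $X$ be branching. Let $\mathcal A$ be a set of kernels which has certificates, and each element of which has a strong solution (possibly local or restricted). Then $\mathcal A$ omits a kernel which satisfies {\rm(i)} and {\rm(ii)} and has the identity as a strong solution.
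\end{corollary}
\begin{proof}
The set $\{T\mid b^T\in\mathcal A\}$ is analytic and contained in $\WF$. By (D4), it is a proper subset of $\WF$.
\end{proof}

For local solutions there is a converse. Put
\[
\Sol=\{(b,F)\in\Ker\times\PP\mid F\text{ is a strong local solution for }b\},
\]
and let $\UU\subset\Ker$ be the projection of $\Sol$.

\begin{theorem}\label{th2}
The following conditions are equivalent:

{\rm(i)} $X$ is thin;

{\rm(ii)} $\Sol$ is Borel;

{\rm(iii)} $\UU$ is Borel;

{\rm(iv)} $\UU$ has certificates;

{\rm(v)} there is a Borel map $\Phi:\Ker\to\PP$ such that $(b,\Phi(b))\in\Sol$ for all $b\in\UU$.

\noindent When they fail, $\Sol$ is complete coanalytic.
\end{theorem}

Pointwise limits of Borel maps are Borel. Hence on $\Z^2$ no Borel scheme of finite truncations, followed by any fixed countable number of passages to the limit, finds the strong local solution of every kernel in $\UU$.

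We next examine the assumption $\bar\phi\in\ell_1$ of Theorem~\ref{agk}(c). For $\omega:X\to[0,\infty)$, let $\Ker(\omega)$ be the Borel set of all $b\in\Ker$ with zero diagonal such that $\bar\phi\leq\omega$.

\begin{theorem}\label{th3}
Let $X=\Z^k$, $k\geq1$, and let $\omega:X\to[0,\infty)$.

{\rm(i)} Suppose that $\omega$ is summable. The kernels of $\Ker(\omega)$ for which $I$ is a strong solution are exactly the $\ell_1$-strongly regular ones, and they form a Borel set. The same holds for strong local solutions.

{\rm(ii)} Suppose that $\omega$ is not summable. The kernels of $\Ker(\omega)$ for which $I$ is a strong solution form a complete coanalytic set. More precisely, there is a continuous map $T\mapsto c^T$ from $\Tr$ to $\Ker(\omega)$, whose values are $\ell_0$-strongly regular and satisfy~\eqref{nec}, such that $I$ is a strong solution for $c^T$ if $T\in\WF$, and $c^T$ has no solution otherwise. If $k\geq2$, the same holds for local solutions.
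\end{theorem}

\begin{remark}
Part (i) is a direct consequence of~\cite{AGK}, stated for comparison. Part (ii) shows that the obstruction persists under the necessary conditions~\eqref{nec}. Unlike Theorem~\ref{th1}, it uses series which do not converge absolutely. The case $k=1$ shows that the word ``local'' cannot be removed from Theorem~\ref{th2}.
\end{remark}

The kernels $b^T$ and $c^T$ have infinite entries. Whether this can be avoided depends on the notion of solution.

\begin{proposition}\label{real}
{\rm(i)} Let $X=\Z^2$, with the norm $|x_1|+|x_2|$ and the base point $0$. The set of real valued kernels in $\Ker$ having a strong restricted solution is not analytic. The same holds for locally bounded strong local restricted solutions.

{\rm(ii)} For every $X$, the set of $(b,F)\in\Sol$ with $b$ real valued is Borel.
\end{proposition}

\section{Frames and trees. Proofs of Theorems~\ref{th1} and~\ref{th3}}\label{sec-frames}

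For a nonempty binary word $s$, let $s'$ be the word obtained by deleting its last letter.

\begin{definition}
A \emph{frame} is an oriented graph with vertices in $X$, made of distinct points $x_s$ indexed by the binary words, of a path $P_s$ from $x_s$ to $x_{s'}$ for each $s\neq\emptyset$, and of a ray $R$ leaving $x_\emptyset$. These paths have no repeated vertices, and meet only in their prescribed common endpoints. The frame has \emph{range} $M$ if all its arcs have length at most $M$. A kernel is \emph{carried} by the frame if it is zero on the diagonal, finite on the arcs, and $-\infty$ elsewhere.
\end{definition}

A branching space has a frame of finite range: use one half of a subdivided binary tree for the paths $P_s$, and let $R$ run through the root into the other half.

For $\alpha\in\{0,1\}^\N$, the ray $R$ and the paths $P_s$, where $s$ runs over the nonempty prefixes of $\alpha$, form a string. Let $G_\alpha$ be the bijection which moves each vertex of this string one step forward and fixes all other points.

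\begin{pty}\label{adm}
The admissible bijections for a kernel carried by a frame are $I$ and the $G_\alpha$.
\end{pty}
\begin{proof}
The frame has no circuit, so a nontrivial orbit of an admissible bijection is a string of the frame. The only strings are those just described. They all contain $x_\emptyset$, so there is at most one nontrivial orbit.
\end{proof}

We code a finite or infinite sequence $t=(n_1,n_2,\ldots)$ of natural numbers by the binary sequence $s(t)=0^{n_1}10^{n_2}1\cdots$. Given $T\in\Tr$ and $\alpha\in\{0,1\}^\N$, let $\nu_T(\alpha)\in\N\cup\{\infty\}$ be the number of nonempty $t\in T$ such that $s(t)$ is a prefix of $\alpha$. These sequences $t$ form a chain, with consecutive lengths $|t|=1,2,\ldots$. Therefore
\begin{equation}\label{code}
\nu_T(\alpha)=\infty\iff\alpha=s(\beta)\text{ for an infinite branch $\beta$ of $T$}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th1}]
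Fix a frame of finite range $M$. For $\theta\in\{0,1\}$, let $b^{T,\theta}$ be the kernel carried by the frame which takes the value $-\theta$ on the first arc of $R$, the value $2^{-|t|}$ on the first arc of $P_{s(t)}$ for each nonempty $t\in T$, and the value $0$ on the other arcs. It belongs to $\Ker$ and depends continuously on $T$. With $2^{-\infty}=0$, the weights of the admissible bijections are
\begin{equation}\label{values}
w(I)=0,\qquad w(G_\alpha)=1-\theta-2^{-\nu_T(\alpha)}.
\end{equation}

Take $b^T=b^{T,1}$. The positive values along any path of the frame add up to at most $1$. This gives (i) and the bound on the potentials. By~\eqref{values}, $w(G_\alpha)\leq0$ for all $\alpha$, so $I$ is a solution. If $T$ is well-founded, all these inequalities are strict, by~\eqref{code}. Otherwise the maximal weight $0$ is attained both by $I$ and by some $G_\alpha$.
\end{proof}

The other value of $\theta$ gives the negative half of Theorem~\ref{th2}.

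\begin{proposition}\label{neg}
If $X$ is branching, then $\Sol$ is complete coanalytic, and Conditions {\rm(ii)--(v)} of Theorem~\ref{th2} all fail.
\end{proposition}
\begin{proof}
By Theorem~\ref{th1}, $T\in\WF\iff(b^T,I)\in\Sol\iff b^T\in\UU$. With Remark~\ref{analytic} and (D4), this proves everything except the failure of (v).

Suppose that $\Phi$ is as in (v). The map $\alpha\mapsto G_\alpha$ is a homeomorphism onto a compact subset of $\PP_M$, so
\[
\{T\mid\Phi(b^{T,0})=G_\alpha\text{ for some $\alpha$ with }\nu_T(\alpha)=\infty\}
\]
is Borel. It is disjoint from $\WF$, by~\eqref{code}. If $T$ has exactly one infinite branch $\beta$, then~\eqref{values} shows that $G_{s(\beta)}$ is the strong solution for $b^{T,0}$, so $T$ belongs to this set. This contradicts (D5).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{real}{\rm(i)}]
Use the frame formed by the tree of Example~\ref{quadrant}, with $x_\emptyset=0$, and by the negative horizontal half-axis. Every arc of a path $P_s$ decreases the norm. Let $a^T$ be obtained from $b^T$ by replacing each infinite entry by $-2-d(x,y)$, and call the corresponding pairs $(x,y)$ \emph{new}. Then $a^T\in\Ker$.

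Let $G$ be a bijection other than $I$ and the $G_\alpha$, and let $q_n$ be the number of $x\in B_n$ such that $(x,G(x))$ is new. By Property~\ref{adm}, $q_n\geq1$ for large $n$. From each $x\in B_n$ with $a^T_{xG(x)}>0$, follow the orbit of $G$ until it first reaches the origin or a point $y$ such that $(y,G(y))$ is new. This happens inside $B_n$, so there are at most $q_n+1$ stopping points. As $G$ is injective, the points $x$ with a given stopping point lie on one path of the frame, and together they contribute at most $1$. Hence, for large $n$,
\[
\sum_{x\in B_n}a^T_{xG(x)}\leq q_n+1-3q_n\leq-1.
\]
Together with~\eqref{values}, this shows that $I$ is a strong restricted solution if $T\in\WF$. If $T\notin\WF$, then $I$ ties with some $G_\alpha\in\PP$, and no bijection is strictly better than $I$. We conclude by (D4).
\end{proof}

For Theorem~\ref{th3} we need a frame which collects enough of the mass of $\omega$, wherever this mass lies. The statement of that theorem does not depend on the norm, and we use the sup norm.

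\begin{proposition}\label{mass}
Let $\omega:\Z^k\to[0,\infty)$ be nonsummable. There are a frame and sets $Z_s$ of inner vertices of the paths $P_s$ such that $\omega(Z_s)\geq1$ for all $s\neq\emptyset$, no arc joins two points of $Z=\bigcup_sZ_s$, and every arc leaving a point of $Z$ has length at most $9$. If $k\geq2$, the frame can be chosen of range $9$.
\end{proposition}
\begin{proof}
Let first $k=1$. After a translation, $\omega(3\Z)=\infty$. Choose disjoint finite sets $Z_s\subset3\Z$ of mass at least $1$, and choose the points $x_s$ and the vertices of $R$ in $2+3\Z$. If $Z_s=\{z_1,\ldots,z_m\}$, take
\[
P_s=(x_s,z_1,z_1+1,\ldots,z_m,z_m+1,x_{s'}).
\]

Let now $k\geq2$. After a translation, $L=2\Z^k$ has infinite mass. By Example~\ref{quadrant}, the coset $e_1+L$ contains a frame $\Theta$ of range $2$, whose distinguished points we denote by $y_s$. We choose words $\lambda(s)$ and put $x_s=y_{\lambda(s)}$, starting with $\lambda(\emptyset)=\emptyset$ and treating the words $s$ one at a time, by increasing length. For $s=s'i$, choose integers $1\leq p<q$ such that $2p>\|x_{s'}\|$ and the shell
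\[
A_s=\{x\in L\mid2p\leq\|x\|\leq2q\}
\]
is disjoint from the earlier shells and has mass at least $2$. Then choose an extension $\lambda(s)$ of the word $\lambda(s')i$ such that $\|x_s\|>2q$. The paths of $\Theta$ from $x_s$ to $x_{s'}$, together with the ray of $\Theta$, form a new frame.

The path from $x_s$ to $x_{s'}$ has an arc $(y,\tilde y)$ with $2p\leq\|y\|\leq2q$. Only the first coordinate of $y$ is odd, so $y+e_1\in A_s$. Since $k\geq2$, the shell $A_s$ is connected in $\Gamma_2$. By a theorem of Sekanina and Karaganis~\cite{Kar}, the cube of a finite connected graph with at least three vertices is Hamiltonian. So $A_s$ can be listed as $a_1=y+e_1,a_2,\ldots,a_m$, with cyclically consecutive points at distance at most $6$. Replace the arc $(y,\tilde y)$ by the path $(y,a_1,\ldots,a_m,\tilde y)$, whose last arc has length at most $6+1+2$. The shells are disjoint from each other and from $\Theta$, so doing this for all $s$ gives a frame of range $9$. Finally, let $Z_s$ be the heavier of the sets $\{a_j\mid j\text{ odd}\}$ and $\{a_j\mid j\text{ even}\}$.
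\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
(i) Let $b\in\Ker(\omega)$. If $I$ is a strong local solution, then $b$ is $\ell_1$-strongly regular by Theorem~\ref{agk}(c). If $b$ is $\ell_1$-strongly regular, it has a strong solution $F$ by Theorem~\ref{agk}(b). Since $b_{xy}\leq\bar\phi_x-\bar\phi_y$ and $\bar\phi\in\ell_1$, we have $w(F)\leq0$, which forces $F=I$. The set in question is thus both analytic and coanalytic, and (D1) applies.

(ii) We may decrease $\omega$, and so assume that $\omega\leq1$ and that $\omega$ tends to $0$ at infinity. To see this, replace $\omega$ by $\min(\omega,1)$, partition $X$ into finite sets of which the $j$th has mass at least $j$, and divide by $j$ on the $j$th set.

Take the frame of Proposition~\ref{mass} and a positive function $\varepsilon\in\ell_1$. For $T\in\Tr$, let $g=g^T$ be equal to $\omega$ on the sets $Z_{s(t)}$, for nonempty $t\in T$, and to $0$ elsewhere. Let $c^T$ be the kernel carried by the frame whose values on the arcs are
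\[
c^T_{xy}=g_x-g_y-\varepsilon_x-(d(x,y)-9)_+.
\]
It belongs to $\Ker$ and depends continuously on $T$. It satisfies~\eqref{cert} with $F=I$ and $f=-g$, so it is $\ell_0$-strongly regular. Moreover $(c^T)^+_{xy}\leq g_x-g_y\leq\omega_x$. Hence $c^T\in\Ker(\omega)$, and~\eqref{nec} holds.

Consider the series $\sum_xc^T_{xG_\alpha(x)}$. If $\nu_T(\alpha)<\infty$, then $g$ has finite support on the string of $\alpha$. The terms in $g$ cancel, and the sum lies in $[-\infty,0)$. If $\nu_T(\alpha)=\infty$, the string contains infinitely many sets $Z_{s(t)}$ with $t\in T$. The arc leaving a point $z$ of such a set has the value $\omega_z-\varepsilon_z$, and the arc entering $z$ has a value at most $-\omega_z$. So the positive and the negative parts of the series both diverge, and its upper and lower limits along $\KK$ are $+\infty$ and $-\infty$.

In both cases, comparison with $I$ shows that $G_\alpha$ is not a solution. By~\eqref{code}, $I$ is a strong solution if $T\in\WF$, and is not a solution otherwise. Completeness follows from Remark~\ref{analytic} and (D4). If $k\geq2$, all the admissible bijections belong to $\PP_9$, so local solutions and solutions coincide.
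\end{proof}

\section{A pruning algorithm: proof of Theorem~\ref{th2}}\label{sec-pruning}

In Propositions~\ref{funnels}, \ref{summable} and~\ref{ties}, we assume that $X$ is thin, we fix $M$, and we write $\Gamma=\Gamma_M$. This graph is locally finite, but it need not be connected or have bounded degrees. For $C\subset X$, let $\partial C$ be the set of vertices outside $C$ which have a neighbour in $C$.

\begin{definition}
A \emph{funnel} is a sequence $X=C_0\supset C_1\supset\cdots$ with empty intersection such that $\sup_n\#\partial C_n<\infty$.
\end{definition}

The next statement collects standard facts on ends, for which we refer to~\cite[Chapter~8]{Di}.

\begin{proposition}\label{funnels}
There is a countable family $\mathcal F$ of funnels with the following properties.

{\rm(i)} For every ray of $\Gamma$, there is $(C_n)\in\mathcal F$ such that each $C_n$ contains a tail of the ray.

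{\rm(ii)} For every nonsummable $\mu:X\to[0,\infty)$, there is $(C_n)\in\mathcal F$ such that $\mu(C_n)=\infty$ for all $n$.
\end{proposition}
\begin{proof}
Two rays belong to the same \emph{end} if, for every finite set $S$, they have tails in the same component of $\Gamma-S$. For an end $\xi$, denote this component by $C(S,\xi)$.

There are only countably many ends. Indeed, choose a rooted spanning tree in a component of $\Gamma$. By local finiteness, every end of the component contains a ray of this tree starting at the root. If there were uncountably many such rays, there would be a perfect set of them, and their union would contain a subdivided binary tree.

In each end, the size of a family of disjoint rays is bounded. Otherwise, by Halin's theorems~\cite{Hal}, \cite[Section~8.2]{Di}, the grid $\N^2$ would be a minor of $\Gamma$. By Example~\ref{quadrant} so would the binary tree, and since its degrees are at most $3$, $\Gamma$ would contain a subdivision of it.

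We now attach a funnel to each end $\xi$. Enumerate $X$ as $z_1,z_2,\ldots$, and put $C_0=X$ and $K_0=S_0=\emptyset$. For $n\geq1$, let $K_n$ consist of $K_{n-1}$, $z_n$, $S_{n-1}$ and the neighbours of $S_{n-1}$. Choose a finite set $S_n$ of least size such that $C_n=C(S_n,\xi)$ avoids $K_n$. Then $S_n=\partial C_n$, $C_{n+1}\cup S_{n+1}\subset C_n$, and $\bigcap_nC_n=\emptyset$.

A path from $K_n$ to $C_{n+1}$ meets both $S_n$ and $S_{n+1}$. So if a finite set $S$ meets all the paths from $S_n$ to $S_{n+1}$, then $C(S,\xi)$ avoids $K_n$, and $\#S\geq\#S_n$. Menger's theorem gives $\#S_n$ disjoint paths from $S_n$ to $S_{n+1}$, whose inner vertices lie in $C_n\setminus(C_{n+1}\cup S_{n+1})$. Concatenating them for $n\geq m$, we get $\#S_m$ disjoint rays in $\xi$. Thus $\#S_m$ is bounded, and $(C_n)$ is a funnel.

Let $\mathcal F$ consist of these funnels and of one more, in which $C_n$ is the complement of the first $n$ components of $\Gamma$. Property (i) is clear. In (ii), the last funnel works if every component has finite mass. Otherwise let $D_0$ be a component of infinite mass. By local finiteness, we can choose inductively a component $D_j$ of $D_{j-1}-z_j$ of infinite mass, and there is an end $\xi$ such that $D_j=C(\{z_1,\ldots,z_j\},\xi)$ for all $j$. Each set of the funnel of $\xi$ contains some $D_j$.
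\end{proof}

We now describe the pruning algorithm. Let $D$ be a countable oriented graph without circuits. Suppose that each finite path $\pi$ has a \emph{score} $\chi(\pi)\in[0,\infty)$, and that under concatenation
\[
\max(\chi(\pi),\chi(\pi'))\leq\chi(\pi\pi')\leq\chi(\pi)+\chi(\pi').
\]
A ray leaving a vertex is \emph{unbounded} if the scores of its initial segments are unbounded. Let $Y_0$ be the set of all vertices, and let $Y_{i+1}$ be the set of vertices $y$ for which the paths from $y$ to $Y_i$ have unbounded scores. The following argument is adapted from~\cite{KV}.

\begin{proposition}\label{prune}
Suppose that there are sets $S_n$ of at most $N$ vertices with the following property: for every vertex $y$ and all sufficiently large $n$, the paths which leave $y$ and avoid $S_n$ have bounded scores. Then an unbounded ray leaves $y$ if and only if $y\in Y_{2N+1}$.
\end{proposition}
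\begin{proof}
The sets $Y_i$ decrease, and a vertex from which $Y_i$ can be reached belongs to $Y_i$. The tails of an unbounded ray are unbounded, so by induction its vertices belong to every $Y_i$.

Suppose that there is $y\in Y_{i+1}\setminus Y_{i+2}$. For all large $n$, some path from $y$ to $Y_i$ contains a vertex $z\in S_n$. Then $z\in Y_i$, and $z\notin Y_{i+2}$ because $y\notin Y_{i+2}$. So $Y_i\setminus Y_{i+2}$ meets $S_n$ for all large $n$.

If $Y_{2N+1}\neq Y_{2N+2}$, then all the earlier inclusions are strict too. The $N+1$ disjoint sets $Y_i\setminus Y_{i+2}$, $i=0,2,\ldots,2N$, then meet the same $S_n$, which is impossible. Hence $Y_{2N+1}=Y_{2N+2}$. From each vertex of this set there are paths of arbitrarily large score ending in the same set. Concatenating such paths gives an unbounded ray.
\end{proof}

The set $Y_{2N+1}$ is defined by finitely many quantifiers over countable sets. So when the graph and the scores depend on $b$ in a Borel way, with $N$ fixed, the existence of an unbounded ray leaving $y$ is a Borel condition on $b$. We use this twice, first to exclude divergence and then to exclude ties. Neither (ZC) nor (TC) is needed.

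\begin{proposition}\label{summable}
The set of kernels $b$ such that
\begin{equation}\label{sum}
\sum_x(b_{xG(x)})_+<\infty\quad\text{for all admissible }G\in\PP_M
\end{equation}
is Borel.
\end{proposition}
\begin{proof}
Fix a funnel $(C_n)\in\mathcal F$. For $G\in\PP_M$, put
\begin{gather*}
A_n(G)=C_n\cup G^{-1}(C_n),\qquad\sigma_n(G)=\bigl(A_n(G),G(A_n(G))\bigr),\\
m_n(G)=\sum_{x\in A_n(G)\setminus A_{n+1}(G)}(b_{xG(x)})_+.
\end{gather*}
Both sets of the pair $\sigma_n(G)$ lie between $C_n$ and $C_n\cup\partial C_n$. By local finiteness, the sets $C_n\cup\partial C_n$ decrease to the empty set.

Form an oriented graph whose vertices of level $n$ are the $(n,\sigma)$, where $\sigma$ is any pair of sets lying between $C_n$ and $C_n\cup\partial C_n$. The levels have bounded size, and level $0$ is a single vertex $o$. Draw an arc from $(n,\sigma)$ to $(n+1,\tau)$ if some admissible $G\in\PP_M$ satisfies $\sigma_n(G)=\sigma$ and $\sigma_{n+1}(G)=\tau$. The score of the arc is the supremum of $\min(1,m_n(G))$ over these $G$, and scores add along paths. Proposition~\ref{prune} applies, with the levels as the sets $S_n$.

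The arcs and their scores are Borel in $b$. Indeed, by compactness, a closed set $Q\subset\PP_M$ contains an admissible bijection if and only if, for each finite $K$, it contains a $G$ with $b_{xG(x)}>-\infty$ on $K$. This is a Borel condition. Prescribing $\sigma_n(G)$, $\sigma_{n+1}(G)$ and finitely many values of $G$ defines such a set $Q$, and an inequality $m_n(G)>q$ is witnessed by finitely many values of $G$.

As $\mathcal F$ is countable, it remains to show that~\eqref{sum} fails if and only if, for some funnel of $\mathcal F$, an unbounded ray leaves $o$.

Suppose that $G$ violates~\eqref{sum}, and apply Proposition~\ref{funnels}(ii) to $\mu_x=(b_{xG(x)})_+$. For the resulting funnel, $\sum_{j\geq n}m_j(G)=\mu(A_n(G))=\infty$ for all $n$. Hence $\sum_j\min(1,m_j(G))=\infty$, and the ray $(n,\sigma_n(G))_{n\geq0}$ is unbounded.

Conversely, let $(n,(A_n,A'_n))_{n\geq0}$ be an unbounded ray. For its $n$th arc, choose a corresponding bijection $G_n$ such that $m_n(G_n)$ is at least half the score of the arc. The sets $A_n\setminus A_{n+1}$ partition $X$, as do the sets $A'_n\setminus A'_{n+1}$, and $G_n$ maps the former onto the latter. The map equal to $G_n$ on $A_n\setminus A_{n+1}$ is therefore an admissible element of $\PP_M$, and it violates~\eqref{sum}.
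\end{proof}

\begin{proposition}\label{ties}
The set of kernels $b$ with zero diagonal such that $w(G)<0$ for all admissible $G\in\PP_M\setminus\{I\}$ is Borel.
\end{proposition}
\begin{proof}
Let $D_b$ be the oriented graph on $X$ whose arcs are the pairs $(x,y)$ with $0<d(x,y)\leq M$ and $b_{xy}>-\infty$, weighted by $b$. The shift along an elementary circuit or a string of $D_b$ is an admissible element of $\PP_M$. So the following conditions are necessary:
\begin{itemize}
\item[(a)] Condition~\eqref{sum} holds, so that every string has a weight in $\rmax$;
\item[(b)] every circuit of $D_b$ has negative weight;
\item[(c)] no string of $D_b$ has positive weight.
\end{itemize}
Under these conditions, $w(G)$ is the sum of the weights of the nontrivial orbits of $G$. The property in the statement then holds if and only if no string has weight zero.

Call a ray \emph{summable} if the series of its weights converges absolutely. Let $u(x)$ and $v(x)$, in $[-\infty,\infty]$, be the suprema of the weights of the summable rays of $D_b$ which respectively leave and enter $x$.

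Given a finite path $\pi$ and $\delta>0$, consider the condition that $\pi$ extends to a ray (or to a string) of $D_b$ whose additional arcs have total absolute weight at most $\delta$. By K\"onig's lemma, it holds if and only if there are such extensions of every finite length, so it is Borel in $b$. Now $u(x)>q$ if and only if this condition holds for some $\pi$ leaving $x$ and some rational $\delta>0$ such that the weight of $\pi$ exceeds $q+\delta$. Hence $u(x)$ is a Borel function of $b$. The same argument applies to $v(x)$ and to (c). By Proposition~\ref{summable}, Conditions (a)--(c) thus define a Borel set. We assume them from now on.

We first show that
\begin{equation}\label{uv}
u(x)+v(x)\leq0\quad\text{whenever }u(x),v(x)>-\infty.
\end{equation}
Take summable rays $\rho^-$ entering $x$ and $\rho^+$ leaving $x$. Each common vertex $y\neq x$ determines a circuit, which follows $\rho^-$ from $y$ to $x$ and $\rho^+$ from $x$ to $y$. If there are infinitely many such $y$, the total weight of the two rays is a limit of weights of circuits, and is nonpositive by (b). Otherwise, let $y$ be the last vertex of $\rho^+$ lying on $\rho^-$. The part of $\rho^-$ before $y$ and the part of $\rho^+$ after $y$ form a string, and what remains is empty or a circuit. The total weight is nonpositive by (b) and (c). This proves~\eqref{uv}.

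As in~\cite{AGK}, we use saturation graphs. Let $\sat(u)$ have as vertices the points where $u$ is finite, and as arcs the arcs $(y,z)$ of $D_b$ between them with $u(y)=b_{yz}+u(z)$. Define $\sat(v)$ in the same way from the equation $v(z)=v(y)+b_{yz}$. By (b), these graphs have no circuits. We claim that there is a string of weight zero if and only if, for some $x$,
\begin{itemize}
\item[(1)] $u(x)=-v(x)$ is finite;
\item[(2)] $\liminf|u|=0$ along some ray of $\sat(u)$ leaving $x$;
\item[(3)] $\liminf|v|=0$ along some ray of $\sat(v)$ entering $x$.
\end{itemize}

Let $(x_n)_{n\in\Z}$ be a string of weight zero. By (a), its series converges absolutely. If its part after $x_n$ has weight $t_n$, then its part before $x_n$ has weight $-t_n$. So~\eqref{uv} gives $u(x_n)=t_n=-v(x_n)$. Since $t_n\to0$ as $n\to\pm\infty$, Conditions (1)--(3) hold at $x_0$.

Conversely, let $(x_n)_{n\geq0}$ and $(x_n)_{n\leq0}$ be rays as in (2) and (3), with $x_0=x$ satisfying (1). A common vertex $y\neq x$ would give a circuit of weight
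\[
v(x)-v(y)+u(x)-u(y)=-u(y)-v(y)\geq0,
\]
contrary to (b). So the two rays form a string. Its part between $x_{-m}$ and $x_n$ has weight $-v(x_{-m})-u(x_n)$. By (a), this tends to the weight of the string as $m,n\to\infty$, and by (2) and (3) the limit is zero. The claim is proved.

It remains to see that (2) is Borel, the case of (3) being symmetric. Given $(C_n)\in\mathcal F$, define the score of a path of $\sat(u)$ as the maximum, over its vertices $y$, of
\[
h(y)=\max\{n\geq0\mid y\in C_n\text{ and }n|u(y)|\leq1\}.
\]
For large $n$ we have $y\notin C_n$, and then a path which leaves $y$ and avoids $\partial C_n$ has score less than $n$. So Proposition~\ref{prune} applies with $S_n=\partial C_n$. Along an unbounded ray, $\liminf|u|=0$. Conversely, a ray along which $\liminf|u|=0$ is unbounded for the funnel given by Proposition~\ref{funnels}(i). Thus (2) is a countable union of Borel conditions.
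\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
By Proposition~\ref{neg}, it suffices to deduce (ii)--(v) from (i). If $F\in\PP$ is admissible for $b$, put
\begin{equation}\label{normalise}
a_{xy}=b_{xF(y)}-b_{xF(x)}.
\end{equation}
This kernel has zero diagonal and is a Borel function of $(b,F)$. Since $b_{xF(x)}-b_{xF(G(x))}=-a_{xG(x)}$ and $\PP$ is a group, $F$ is a strong local solution for $b$ if and only if $I$ is one for $a$. Applying Proposition~\ref{ties} for every $M$, we see that $\Sol$ is Borel.

A kernel has at most one strong local solution in $\PP$, so the projection from $\Sol$ to $\UU$ is injective. By (D2), $\UU$ is Borel, hence analytic, and the solution is a Borel function on $\UU$. Extending this function by $I$ outside $\UU$ gives $\Phi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{real}{\rm(ii)}]
By~\eqref{normalise}, it suffices to prove Proposition~\ref{ties} for real valued kernels over an arbitrary $X$. For $K\in\KK$, let $\eta(K)$ be the supremum of $\sum_i(b_{x_iy_i})_+$ over the finite families of disjoint edges $x_iy_i$ of $\Gamma_M-K$, with either orientation. It is a Borel function of $b$.

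If $\inf_K\eta(K)>0$, we can choose infinitely many such families, mutually disjoint, with sums bounded away from zero. The product of the corresponding transpositions is admissible and has weight $+\infty$. We may therefore restrict ourselves to the Borel set of kernels with $\inf_K\eta(K)=0$.

For $G\in\PP_M$, the pairs $(x,G(x))$ with $G(x)\neq x$ can be split into three families of disjoint edges. Hence
\[
\sum_{d(x,K)>M}(b_{xG(x)})_+\leq3\eta(K).
\]
So the series of positive parts converges uniformly on $\PP_M$, and $w$ is upper semicontinuous there. The Borel set of pairs $(b,G)$ with $G\in\PP_M\setminus\{I\}$ and $w(G)\geq0$ thus has $\sigma$-compact sections. By (D3), its projection is Borel.
\end{proof}

\end{document}
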